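\documentclass[10pt]{amsart}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\di}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Zeros of the entire functions representing Linnik densities]{Distribution of zeros of the entire functions representing multivariate generalized Linnik densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the probability density on $\mathbb{R}^n$ with characteristic function
\[
(1+\Vert\boldsymbol t\Vert^{\alpha})^{-\nu},\qquad \alpha\in(0,2)\ \text{irrational},\quad \nu>0.
\]
We assume that the divisors $\alpha(\nu+l)-n-2j$ are nonzero and at worst polynomially small. This holds when $\nu$ is rational and $\alpha$ is not a Liouville number, and for almost every $\nu$ when $\alpha$ is fixed. The density is then built from two entire functions, evaluated at $r^\alpha$ and $r^2$ with $r=\Vert\mathbf x\Vert$. We show that their zeros are equidistributed in angle, and we find a necessary and sufficient condition, on the continued fraction of $\alpha$, for the remainder in the count of zeros to obey a given regular bound. The exponent of the remainder is exactly $1-1/\mu(\alpha)$, where $\mu(\alpha)$ is the irrationality exponent. The remainder is never $o(\sqrt{r\log r})$, and the sharp constant at this scale is obtained when the partial quotients of $\alpha$ are bounded or grow slowly.
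\end{abstract}
\maketitle

\section{Introduction}

Linnik \cite{Li} discovered in 1953 that $1/(1+|t|^\alpha)$, $0<\alpha\le2$, is a characteristic function. Its density was analysed by Kotz, Ostrovskii and Hayfavi \cite{KOH}, who found that the expansion at the origin is sensitive to the arithmetic of $\alpha$. Their analysis was carried over to several variables by Ostrovskii \cite{Os}, to skewed laws by Erdo\u{g}an \cite{Er}, and to real powers of the characteristic function by Erdo\u{g}an and Ostrovskii \cite{ErOs}. Lim and Teo \cite{LT} then treated the density $q_{\alpha,\nu,n}(r)$, $r=\Vert\mathbf x\Vert$, on $\mathbb R^n$ whose characteristic function is $(1+\Vert\boldsymbol t\Vert^\alpha)^{-\nu}$. They obtained the representation
\begin{equation}\label{rep}
2^n\pi^{n/2}\Gamma(\nu)\,q_{\alpha,\nu,n}(r)=(r/2)^{\alpha\nu-n}A_1(r^\alpha)+A_2(r^2),
\end{equation}
where
\begin{align*}
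A_1(z)&=\sum_{l=0}^\infty\frac{(-1)^l\,\Gamma(\nu+l)\,\Gamma\big(\frac{n-\alpha(\nu+l)}2\big)}{l!\,\Gamma\big(\frac{\alpha(\nu+l)}2\big)}\frac{z^l}{2^{\alpha l}},\\
A_2(z)&=\frac2\alpha\sum_{j=0}^\infty\frac{(-1)^j\,\Gamma\big(\frac{n+2j}\alpha\big)\,\Gamma\big(\nu-\frac{n+2j}\alpha\big)}{j!\,\Gamma\big(\frac n2+j\big)}\frac{z^j}{4^j}.
\end{align*}
For rational $\nu$ and irrational non-Liouville $\alpha$, they showed that $A_1$ and $A_2$ are entire, of orders $1/\alpha$ and $1/2$. They also showed that both series diverge for a dense set of parameters.

The orders carry no arithmetic information. In the present work we ask where the zeros of $A_1$ and $A_2$ lie, and how much of the arithmetic of $\alpha$ can be recovered from them. We say that $(\alpha,\nu)$ is of \emph{finite type} if $\alpha\in(0,2)$ is irrational, $\alpha(\nu+l)\ne n+2j$ whenever the integers $j,l$ are not both negative, and
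\begin{equation}\label{tau}
\tau=\limsup_{j,l\ge0,\ j+l\to\infty}\frac{-\log|\alpha(\nu+l)-n-2j|}{\log(j+l)}<\infty .
\end{equation}
All our results on zeros assume finite type. This includes every case with irrational $\alpha$ for which \cite{LT} proves that the functions are entire. It also includes almost every $\nu$ for each irrational $\alpha$, Liouville or not. Rational $\alpha$ is not considered.

Let $A$ be either $A_1$ or $A_2$, and put $\kappa=\alpha$ or $\kappa=2$ accordingly. Let $N(r)$ be the number of zeros of $A$ in $|z|\le r^\kappa$, with multiplicity, and let $N(r;I)$ count those whose argument lies in an arc $I$. The remainders are
\[
\Delta(r)=\kappa N(r)-r,\qquad D(r)=\sup_I\Big|\kappa N(r;I)-\frac{|I|}{2\pi}\,r\Big|\ge|\Delta(r)|.
\]
A \emph{gauge} is a function $\omega$ such that, for large $r$, $\omega(r)$ is nondecreasing, $\omega(r)\ge\log r$, and $\omega(r)/r$ is nonincreasing with limit $0$. Write $a_m$ for the partial quotients of $\alpha$ and $k_m$ for the denominators of its convergents. Our main result, Proposition \ref{main}, shows that each of the estimates $\Delta(r)=O(\sqrt{r\omega(r)})$ and $D(r)=O(\sqrt{r\omega(r)})$ is equivalent to
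\begin{equation}\label{cond}
k_{m+1}/k_m=O\big(\omega(k_mk_{m+1})\big).
\end{equation}
This condition involves neither $\nu$ nor $n$. We deduce that $D(r)=o(r)$ and that
\[
\limsup_{r\to\infty}\frac{\log D(r)}{\log r}=\limsup_{r\to\infty}\frac{\log^+|\Delta(r)|}{\log r}=1-\frac1{\mu(\alpha)},
\]
where $\mu(\alpha)=1+\limsup(\log k_{m+1}/\log k_m)\in[2,\infty]$ is the irrationality exponent. The parameters $\nu$ and $n$ enter through the constant: if $a_{m+1}=o(\log k_m)$, then
\[
\limsup_{r\to\infty}\frac{\Delta(r)}{\sqrt{r\log r}}=-\liminf_{r\to\infty}\frac{\Delta(r)}{\sqrt{r\log r}}=\sqrt{2\tau-1}
\]
by Proposition \ref{sharp}. We also give an integral test for almost every $\alpha$, and we show that the large zeros of the two terms in \eqref{rep} nearly coincide in closed subsectors of $|\arg r|<\pi/\alpha$.

The question has a second source, the theory of series $\sum\xi(j)z^j/j!$ with irregular multipliers $\xi(j)$. Angular equidistribution of the zeros was proved for $\xi(j)=e^{2\pi i\alpha j^2}$, $\alpha$ irrational, by Eremenko and Ostrovskii \cite{EO}, after work of Nassif and Littlewood on quadratic irrationals. Further pseudo-random sequences were treated by Borichev, Nishry and Sodin \cite{BNS}, and Wiener sequences with full spectrum by Benatar, Borichev and Sodin \cite{BBS1}. The closest work to ours is \cite{BBS2}, which gives upper bounds for the remainder. For $e^{2\pi i\alpha j^2}$ these are $O(r^{1-1/\mu(\alpha)+\epsilon})$, and $O(\sqrt{r\log r})$ for badly approximable $\alpha$. Its authors point out the lack of examples showing whether their power-type estimates have the right order. The multipliers in $A_1$ and $A_2$ have the form $1/\sin\pi(\theta j+\phi)$. They are not $o(\sqrt j)$, so they are not Wiener sequences, and we know of no earlier estimate of the remainder for them. Our results do not settle the sharpness question for the sequences of \cite{BBS2}, but they provide a deterministic family for which bounds of the same form are exact.

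Power series with such divisors go back at least to Hardy and Littlewood \cite{HL}, and they satisfy the familiar cohomological equation of a rotation. We use that equation to carry large values of $A$ along orbits. The passage from large values on a dense set to a count of zeros (Lemma \ref{avg} and part I of Proposition \ref{main}) is a known subharmonic argument, for which see \cite[Proposition 1]{BBS2} and \cite{Sj}. The matching lower bounds come from a contour integral and from isolating one term of the series.

\section{The entire functions $A_1$ and $A_2$}

In this section we put the two functions in a common form and collect some estimates. We write $e(t)=e^{2\pi it}$, and $\di t$ for the distance from $t$ to the nearest integer. The positive constants $c,C$ may change from line to line and do not depend on $r$. Estimates involving $r$ are asserted for sufficiently large $r$.

By the reflection formula, $A(-z)$ is a nonzero constant multiple of
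\[
G(z)=\sum_{j=0}^\infty\frac{\gamma(j)}{\sin\pi y_j}\,z^j,\qquad y_j=\theta j+\phi .
\]
For $A=A_1$ we have
\[
\theta=\frac\alpha2,\quad\phi=\frac{\alpha\nu-n}2,\quad
\gamma(w)=\frac{2^{-\alpha w}\,\Gamma(w+\nu)}{\Gamma(w+1)\Gamma\big(\frac{\alpha(w+\nu)}2\big)\Gamma\big(\frac{\alpha(w+\nu)-n+2}2\big)},
\]
and for $A=A_2$ we have
\[
\theta=\frac2\alpha,\quad\phi=\frac n\alpha-\nu,\quad
\gamma(w)=\frac{4^{-w}\,\Gamma\big(\frac{2w+n}\alpha\big)}{\Gamma\big(\frac{2w+n}\alpha+1-\nu\big)\Gamma(w+1)\Gamma\big(w+\frac n2\big)}.
\]
In both cases Stirling's formula gives $C_0>0$ and $\beta\in\mathbb R$ such that
\begin{equation}\label{stir}
\gamma(w)=C_0\,w^\beta\Big(\frac e{\kappa w}\Big)^{\kappa w}\big(1+O(1/|w|)\big),\qquad |w|\to\infty,\quad|\arg w|\le\frac\pi4 .
\end{equation}
Since $j\asymp l$ whenever the divisor in \eqref{tau} is small, in both cases
\[
\tau=\limsup_{j\to\infty}\frac{-\log\di{y_j}}{\log j}.
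\]
Finite type thus gives $|\sin\pi y_j|\ge c(j+1)^{-\tau-1}$ for all $j\geq0$, and $G$ is entire. Identity \eqref{rep} then follows from \cite[Proposition 4.1]{LT}, according to which suitable simultaneous truncations of its right side converge to its left side.

We need two standard facts on continued fractions \cite{Kh}. If $q<Q$ are large consecutive denominators of an irrational number $\xi$, and $p/q$ is the convergent, then
\[
\frac1{2Q}<|q\xi-p|<\frac1Q,\qquad \di{k\xi}\ge|q\xi-p|\quad(0<k<Q).
\]
Consequently, for every large denominator $q$,
\begin{equation}\label{orbit}
\begin{gathered}
\text{any $q$ consecutive terms of a sequence $t+k\xi$ are}\\
\text{$1/(2q)$-separated and $2/q$-dense modulo $1$.}
\end{gathered}
\end{equation}
Separation follows from the preceding pair of denominators, and density from comparison with the multiples of $p/q$. Here a set is $h$-dense if every point is within $h$ of it.

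\begin{lemma}\label{type}
Let $\alpha\in(0,2)$ be irrational.\\
I. Always $\tau\ge1$.\\
II. If $\nu$ is rational and $\mu(\alpha)<\infty$, then $(\alpha,\nu)$ is of finite type and $\tau\le\mu(\alpha)-1$.\\
III. If one of $\alpha,\nu$ is fixed, then $(\alpha,\nu)$ is of finite type, with $\tau=1$, for almost every value of the other.
\end{lemma}
\begin{proof}
For each large denominator $Q$ of $\theta$, \eqref{orbit} gives $j\in[Q,2Q)$ with $\di{y_j}\le2/Q$. This proves I. If $\nu=a/b$, a divisor can vanish only when $\nu+l=n+2j=0$, and $|\alpha(\nu+l)-n-2j|\ge\di{\alpha(a+bl)}/b$. This proves II. In III, vanishing excludes only countably many values. The values in a bounded interval for which $\di{(\alpha(\nu+l)-n)/2}<l^{-1-\epsilon}$ have measure $O(l^{-1-\epsilon})$, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{lemma}\label{transfer}
For a gauge $\omega$, condition \eqref{cond} holds if and only if $Q/q=O(\omega(qQ))$ for consecutive denominators $q<Q$ of $\theta$. The same is true with $o$ in place of $O$.
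\end{lemma}
\begin{proof}
The function $f(k,d)=kd\,\omega(k/d)$ is nondecreasing in each variable when $k/d$ is large, and $f(Ck,Cd)=C^2f(k,d)$. If $q<Q$ are consecutive denominators of $\xi$ and $q\le k<Q$, then
\[
f(k,\di{k\xi})\ge f(q,\di{q\xi})\asymp(q/Q)\,\omega(qQ).
\]
So the condition for $\xi$ says that $\liminf_k f(k,\di{k\xi})$ is positive, or infinite in the $o$ version. Let $\{\xi,\xi'\}=\{\alpha,\theta\}$. Then $\xi'$ is a rational multiple of $\xi$ or of $1/\xi$. Taking a fixed multiple of $k$, or of the integer nearest to $k\xi$, we find $k'\asymp k$ with $\di{k'\xi'}\le C\di{k\xi}$. Hence $f(k',\di{k'\xi'})\le Cf(k,\di{k\xi})$, and the condition passes from $\xi'$ to $\xi$.
\end{proof}

From now on $(\alpha,\nu)$ is of finite type. Put $x=r/\kappa$, $M(r)=C_0x^\beta e^r$ and $W(w)=\gamma(w)r^{\kappa w}/M(r)$, and define
\[
F_r(t)=\frac{G(r^\kappa e(t))}{M(r)}=\sum_{j\ge0}\frac{W(j)}{\sin\pi y_j}\,e(jt),\qquad g(t)=\sum_{j\ge0}W(j)e(jt).
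\]
Both $W$ and $g$ depend on $r$.

\begin{lemma}\label{weights}
I. For all $j\ge0$, $|W(j)|\le C\exp(-c\min\{(j-x)^2/r,\,|j-x|\})$.\\
II. For complex $w$ with $|w-x|=o(r)$,
\[
W(w)=\exp\Big(-(1+o(1))\frac{\kappa^2(w-x)^2}{2r}+o(1)\Big).
\]
III. We have $g(0)\ge\sqrt r$ and $|g(t)|\le Cr^{-1/2}\di t^{-2}$.
\end{lemma}
\begin{proof}
By \eqref{stir}, $W(w)=u^\beta e^{-rJ(u)}(1+O(1/|w|))$, where $u=w/x$ and $J(u)=u\log u-u+1$. Since $J(u)\sim(u-1)^2/2$ as $u\to1$, we get II, and also I for $x/2\le j\le2x$. For the other large $j$ we have $rJ(u)\ge c\max\{j,x\}$, which absorbs $u^\beta$. For bounded $j$, $W(j)=O(r^Ce^{-r})$. This proves I.

By I and II, $g(0)\sim\sqrt{2\pi r}/\kappa$, and $\sqrt{2\pi}/\kappa>1$. The Fourier coefficients of $(1-e(t))^2g(t)$ are the second differences of the sequence $W(j)$, extended by zero to $j<0$. For $|j-x|\le r^{2/3}$, Cauchy's estimate on circles of radius $\sqrt r$ and II bound them by $Cr^{-1}e^{-c(j-x)^2/r}$. By I, the others have total size $O(e^{-cr^{1/3}})$. Hence $|1-e(t)|^2|g(t)|\le Cr^{-1/2}$.
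\end{proof}

Part I and the lower bound for $|\sin\pi y_j|$ give
\begin{equation}\label{tail}
\sum_{|j-x|\ge X}\frac{|W(j)|}{|\sin\pi y_j|}\le r^Ce^{-cX^2/r},\qquad0\le X\le r.
\end{equation}
We pass to the coordinate $\zeta=s+i\vartheta$, where $z=e^{\kappa\zeta}$ and $r=e^s$. Let
\[
H(s)=\log(\sqrt r\,M(r))=e^s+(\beta+\tfrac12)s+\text{const},\qquad E(\zeta)=\log|G(e^{\kappa\zeta})|-H(s).
\]
By the definition of $F_r$ and by \eqref{tail} with $X=0$,
\begin{equation}\label{upper}
E(\log r+2\pi it/\kappa)=\log\big(|F_r(t)|/\sqrt r\big)\le C\log r .
\end{equation}
Let $\bar E(s)$ be the mean of $E(s+i\vartheta)$ over a period in $\vartheta$. Jensen's formula shows that $\bar E$ is locally Lipschitz and that, almost everywhere,
\begin{equation}\label{jensen}
\bar E'(s)=\Delta(e^s)-\beta-\tfrac12 .
\end{equation}

\section{Large values of $A_1$ and $A_2$}

In this section we show that $E$ is bounded below on a set whose mesh is dictated by the continued fraction of $\theta$. Comparing coefficients, we have for every integer $P\ge1$
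\begin{equation}\label{coh}
e^{i\pi P\phi}F_r\Big(t+\frac{P\theta}2\Big)-e^{-i\pi P\phi}F_r\Big(t-\frac{P\theta}2\Big)=2i\sum_{j\ge0}W(j)\frac{\sin\pi Py_j}{\sin\pi y_j}\,e(jt).
\end{equation}
For $P=1$ the sum is $g(t)$. Hence $v(t)=|F_r(t-\theta/2)|$ satisfies
\begin{equation}\label{step}
|v(t+\theta)-v(t)|\le2|g(t)|\le v(t+\theta)+v(t).
\end{equation}
If $\mathcal T$ is an $h$-separated set on which $\di t\ge\lambda$, Lemma \ref{weights} gives
\begin{equation}\label{loss}
\sum_{t\in\mathcal T}|g(t)|\le\frac C{\sqrt r}\Big(\frac1{\lambda^2}+\frac1{h\lambda}\Big).
\end{equation}

\begin{proposition}\label{good}
Let $(\alpha,\nu)$ be of finite type. There is $\eta\in(0,1)$ with the following property. For large $r$, let $q<Q$ be the consecutive denominators of $\theta$ with $q\le\eta\sqrt r<Q$, and call $t$ good for $r$ if $|F_r(t)|\ge\eta\sqrt r/30$.\\
I. The points good for $r$ are $2/q$-dense.\\
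II. If $qQ\le r$ and $q\le\eta Q$, then there is $r'$ with $|r'-r|\le2Q$ such that the points good for $r'$ are $C/\sqrt r$-dense.
\end{proposition}
\begin{proof}
The constants $c,C$ in this proof do not depend on $\eta$, although the lower bound on $r$ does. Note that $q\to\infty$ as $r\to\infty$.

I. By \eqref{step}, one of $v(0)$ and $v(\theta)$ is at least $\sqrt r$. By \eqref{orbit} and \eqref{loss} with $h=\lambda=1/(2q)$,
\[
2\sum_{k=1}^{q-1}|g(\pm k\theta)|\le Cq^2/\sqrt r\le C\eta^2\sqrt r\le\sqrt r/2
\]
for small $\eta$. So \eqref{step} gives $v(k\theta)\ge\sqrt r/2$ for all $1\le k\le q$, or for all $-q<k\le0$. Either set of points is $2/q$-dense.

II. By \eqref{orbit} there is $j_0$ with $|j_0-x|\le Q$ and $\di{y_{j_0}}\le2/Q$. Put $r'=\kappa j_0$. Since $Q\le r/q$, we have $r'\sim r$. For the rest of the proof $W$, $g$ and $v$ refer to $r'$, so that $W(j_0)\to1$.

We first show that $v$ is large on a substantial set. Let $S(t)$ be the sum in \eqref{coh} with $P=\lfloor Q/4\rfloor$. As $P\di{y_{j_0}}\le1/2$, its $j_0$-th coefficient has modulus at least $(2/\pi)P\,W(j_0)\ge Q/7$. Hence $\int_0^1|S|\ge Q/7$. On each block of $Q$ consecutive indices, \eqref{orbit} gives
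\[
\sum\Big|\frac{\sin\pi Py_j}{\sin\pi y_j}\Big|^2\le\sum\min\{Q,1/\di{y_j}\}^2\le CQ^2 .
\]
Also $|W(j)|\le Ce^{-c|j-j_0|/\sqrt r}$ by Lemma \ref{weights}. Summing over blocks, we obtain $\int_0^1|S|^2\le CQ^2(1+\sqrt r/Q)$. By the Cauchy--Schwarz inequality, $|S|\ge Q/14$ on a set of measure at least $c\min\{1,Q/\sqrt r\}$. By \eqref{coh} the same holds for $v$, with $c$ halved.

Put $\lambda=\eta^{-2/3}r^{-1/2}$. The set of $t\in[0,1]$ with $\di{qt}<q\lambda$ has measure
\[
2q\lambda\le2\eta^{1/3}\min\{1,Q/\sqrt r\},
\]
because $q\le\eta\sqrt r$ and $q\le\eta Q$. For small $\eta$ there is therefore $t_0$ such that
\[
v(t_0)\ge Q/14,\qquad qt_0=m_0+b,\quad m_0\in\mathbb Z,\quad b\in[q\lambda,1-q\lambda].
\]

We now follow the orbit of $t_0$. Let $\delta=q\theta-p$, where $p/q$ is the convergent, and let $\mathcal K$ be the set of integers $k$ with $b+k\delta\in[q\lambda,1-q\lambda]$. This is an interval of integers containing $0$, and it has between $q$ and $3Q$ elements. For $k\in\mathcal K$, the point
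\[
t_k=t_0+k\theta=\frac{(m_0+kp)+(b+k\delta)}q
\]
satisfies $\di{t_k}\ge\di{qt_k}/q\ge\lambda$. Split $\mathcal K$ into at most three blocks of at most $Q$ consecutive integers, and apply \eqref{loss} with $h=1/(2Q)$. Since $\eta\sqrt r<Q$,
\[
2\sum_{k\in\mathcal K}|g(t_k)|\le C\big(\eta^{4/3}\sqrt r+\eta^{2/3}Q\big)\le C\eta^{1/3}Q\le Q/28
\]
for small $\eta$. By \eqref{step}, $v(t_k)\ge Q/28\ge\eta\sqrt{r'}/30$ for all $k\in\mathcal K$.

Finally, let $t=(m+y)/q$ with $m\in\mathbb Z$ and $0\le y<1$. There are $q$ consecutive $k\in\mathcal K$ with $|b+k\delta-y|\le q\lambda+q|\delta|$. One of them has $m_0+kp\equiv m\pmod q$, and for it
\[
\di{t_k-t}\le\lambda+|\delta|\le(\eta^{-2/3}+\eta^{-1})/\sqrt r .
\]
This is the required density, with a constant depending on $\eta$.
\end{proof}

We fix $\eta$ from now on.

\begin{corollary}\label{mesh}
Let $(\alpha,\nu)$ be of finite type and let the gauge $\omega$ satisfy \eqref{cond}. Every $\zeta$ with $\re\zeta=\log r$ lies within $O(\sqrt{\omega(r)/r})$ of a point where $E\ge-C$. If \eqref{cond} holds with $o$, the distance is $o(\sqrt{\omega(r)/r})$. Both estimates are uniform in $\im\zeta$.
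\end{corollary}
\begin{proof}
Let $q,Q$ be as in Proposition \ref{good}, and put $\varepsilon=\min\{1/q,Q/r\}$. Then $\varepsilon\ge\eta/\sqrt r$. We claim that the distance is $O(\varepsilon)$. If $qQ>r$, then $\varepsilon=1/q$, and we use part I. If $q>\eta Q$, then $1/q<\eta^{-2}r^{-1/2}\le C\varepsilon$, and we use part I again. Otherwise $\varepsilon=Q/r$, and part II applies. It remains to use Lemma \ref{transfer} and the inequalities
\[
\varepsilon^2\le\frac{Q/q}{\max\{r,qQ\}},\qquad\frac{\omega(qQ)}{\max\{r,qQ\}}\le\frac{\omega(r)}r .\qedhere
\]
\end{proof}

\begin{lemma}\label{avg}
Let $\re\zeta=\log r$ and $0<\varepsilon\le\rho\le1$. Suppose that $E(\zeta')\ge-C$ for some $\zeta'$ with $|\zeta'-\zeta|\le\varepsilon$. Then the mean of $E$ over the disc $B$ with centre $\zeta$ and radius $\rho$ is at least
\begin{equation}\label{mean}
-C\big(1+r\rho^2+(\varepsilon/\rho)\log r\big),
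\end{equation}
and the mean of $|E|$ is at most $C(r\rho^2+\log r)$. If the hypothesis holds for all $\zeta$ with $\re\zeta=\log r$, then $\bar E(s)$ is at least \eqref{mean} for some $s$ with $|s-\log r|\le\rho$.
\end{lemma}
\begin{proof}
The disc $B'$ with centre $\zeta'$ and radius $\rho+\varepsilon$ contains $B$. Since $E+H$ is subharmonic and $H''\le Cr$ on $B'$, the mean of $E$ over $B'$ is at least $E(\zeta')-Cr\rho^2$. The area of $B'\setminus B$ is at most $3\varepsilon/\rho$ times that of $B$, and $E\le C\log r$ there by \eqref{upper}. This proves \eqref{mean}. The second assertion follows from $|E|\le C\log r-E$, and the third by averaging over $\im\zeta$.
\end{proof}

\section{Asymptotic distribution of the zeros}

We first characterize the admissible orders of the remainder. We then compute the constant at the smallest possible order.

\subsection{The order of the remainder}

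\begin{proposition}\label{main}
Let $(\alpha,\nu)$ be of finite type, let $A$ be $A_1$ or $A_2$, and let $\omega$ be a gauge.\\
I. If \eqref{cond} holds, then $D(r)=O(\sqrt{r\omega(r)})$.\\
II. If \eqref{cond} fails, then
\[
\limsup_{r\to\infty}\frac{\Delta(r)}{\sqrt{r\omega(r)}}=+\infty,\qquad\liminf_{r\to\infty}\frac{\Delta(r)}{\sqrt{r\omega(r)}}=-\infty .
\]
\end{proposition}
\begin{proof}
I. Let $Z$ be the counting measure of the zeros of $G(e^{\kappa\zeta})$, and let $d\sigma=(2\pi)^{-1}e^s\,ds\,d\vartheta$. Then $\nabla^2E=2\pi(Z-\sigma)$ in the sense of distributions. The points with $(r/e)^\kappa<|z|\le r^\kappa$ and argument in an arc $I$ correspond to a rectangle $R$ of width $1$ and height $|I|/\kappa$. We have $\kappa\sigma(R)=(r-r/e)|I|/2\pi$.

Let $\rho=C_1\sqrt{\omega(r)/r}$ with $C_1$ large, and let $V$ be the $\rho$-neighbourhood of $\partial R$. It is covered by $O(1/\rho)$ discs of radius $2\rho$ centred on $\partial R$. By Corollary \ref{mesh} and Lemma \ref{avg}, the mean of $|E|$ on each disc is $O(\omega(r))$. Hence $\int_V|E|\le C\rho\,\omega(r)$. Choose smooth functions $0\le\chi_-\le\mathbf 1_R\le\chi_+\le1$ which equal $\mathbf 1_R$ outside $V$ and satisfy $|\nabla^2\chi_\pm|\le C\rho^{-2}$. Then
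\[
\Big|\int\chi_\pm\,d(Z-\sigma)\Big|=\frac1{2\pi}\Big|\int_VE\,\nabla^2\chi_\pm\Big|\le\frac{C\omega(r)}\rho,\qquad\sigma(V)\le Cr\rho .
\]
Thus $|Z(R)-\sigma(R)|\le C\sqrt{r\omega(r)}$, uniformly in $I$. Apply this with $r,r/e,r/e^2,\dots$, down to a fixed radius, and add. The errors decrease geometrically, which proves I.

II. By Lemma \ref{transfer}, there is a sequence of pairs of consecutive denominators $q<Q$ of $\theta$ along which
\begin{equation}\label{big}
\frac{Q/q}{\omega(qQ)}\to\infty .
\end{equation}
All limits below are taken along this sequence. Put $\delta=q\theta-p$ and $L=1/|\delta|\in(Q,2Q)$. Choose $r\in[2qL,2qL+2L]$ so that $x=r/\kappa$ satisfies $\delta x+q\phi\in\frac12+\mathbb Z$. Then $q=o(L)$, $L=o(r)$ and $\log r=o(L/q)$.

We claim that $F_r$ is small on half of the circle. Let $\xi$ be the fractional part of $qt+p/2$, and suppose that $\frac14\le\xi\le\frac34$. Such $t\in[0,1]$ form a set of measure $1/2$. Writing $j=b+kq$, we have
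\[
F_r(t)=\sum_{b=0}^{q-1}e(bt)\sum_{k\ge0}f_b(b+kq)\,e(k\xi),\qquad f_b(w)=\frac{W(w)}{\sin\big(\pi(pb+\delta w+q\phi)/q\big)}.
\]
If $|\re w-x|\le L/4$, the real part of $pb+\delta w+q\phi$ is at distance at least $1/4$ from the integers. The sine then has modulus at least $1/(2q)$.

For each $b$, take a rectangular contour $\mathcal C_b$ with horizontal sides on $\im w=\pm L/10$. Place its two vertical sides on opposite sides of $x$, at distances between $L/5$ and $L/4$ from $x$, on lines where $u=(w-b)/q$ has real part in $\frac12+\mathbb Z$. By the residue theorem, the terms with $b+kq$ inside $\mathcal C_b$ add up to
\[
\frac1q\oint_{\mathcal C_b}f_b(w)\,\frac{e(\xi u)}{e(u)-1}\,dw .
\]
On $\mathcal C_b$ we have $|e(u)-1|\ge\frac12\max\{1,|e(u)|\}$, so the last factor has modulus at most $2e^{-\pi|\im w|/(2q)}$. Since $r\sim2qL$, Lemma \ref{weights} gives
\[
\log|W(w)|\le\frac{\kappa^2}{4qL}\big((\im w)^2-(\re w-x)^2\big)+o(L/q).
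\]
On the vertical sides this is at most $-cL/q$, because $\frac1{100}<\frac1{25}$. On the horizontal sides it is at most $(\frac1{100}+o(1))L/q$, while the last factor is at most $2e^{-\pi L/(20q)}$. So each integral is at most $r^Ce^{-cL/q}$ in modulus. The terms outside the contours have $|j-x|\ge L/5$, and \eqref{tail} bounds their total in the same way. Thus $|F_r(t)|\le r^Ce^{-cL/q}$ on a set of measure $1/2$. Using \eqref{upper} on the other half, we conclude that
\begin{equation}\label{dip}
\bar E(\log r)\le-cQ/q .
\end{equation}

Next, the radii $r\pm3Q$ satisfy the hypotheses of part II of Proposition \ref{good} with this pair $q,Q$, because $Q/q\to\infty$. We obtain radii $r_\pm$ with $Q\le\pm(r_\pm-r)\le5Q$ whose good points are $C/\sqrt r$-dense. Apply Lemma \ref{avg} at $r_\pm$ with $\varepsilon=\rho=C/\sqrt r$, and note that $1/\sqrt r=o(1/q)$ and $Q/r\asymp1/q$. This gives $s_\pm$ with
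\[
\pm(s_\pm-\log r)\asymp1/q,\qquad\bar E(s_\pm)\ge-C\log r=-o(Q/q).
\]
Compare this with \eqref{dip}. By \eqref{jensen}, $\Delta(e^s)\ge cQ$ somewhere in $[\log r,s_+]$, and $\Delta(e^s)\le-cQ$ somewhere in $[s_-,\log r]$. At these points $e^s\asymp qQ$, so $Q/\sqrt{e^s\omega(e^s)}\to\infty$ by \eqref{big}.
\end{proof}

Every irrational $\alpha$ admits a gauge satisfying \eqref{cond}, namely
\[
\omega(r)=\log r+\sup_m\min\{k_{m+1}/k_m,\ r/k_m^2\}.
\]
Part I therefore yields equidistribution, even when $\alpha$ is a Liouville number.

\begin{corollary}\label{equi}
If $(\alpha,\nu)$ is of finite type, then $D(r)=o(r)$. In particular, $N(r)\sim r/\kappa$, and the arguments of the zeros are uniformly distributed.
\end{corollary}

\begin{corollary}
Fix $\nu$, $n$ and a gauge $\omega$. If $\int^\infty dr/(r\omega(r))<\infty$, then $D(r)=O(\sqrt{r\omega(r)})$ for almost every $\alpha\in(0,2)$. If the integral diverges, then $\Delta(r)/\sqrt{r\omega(r)}$ is unbounded above and below for almost every $\alpha$.
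\end{corollary}
\begin{proof}
Finite type holds almost everywhere by Lemma \ref{type}. We use two classical results \cite{Bi,Kh}. By L\'evy's theorem, $m^{-1}\log k_m\to\pi^2/(12\log2)$ almost everywhere, so $e^m\le k_mk_{m+1}\le e^{3m}$ eventually. By the Borel--Bernstein theorem, $a_{m+1}>\psi(m)$ infinitely often for almost no or almost every $\alpha$, according as $\sum1/\psi(m)$ converges or diverges. Take $\psi(m)=\omega(e^m)$ if the integral converges, and $\psi(m)=K\omega(e^{3m})$, $K=1,2,\dots$, if it diverges. Since $k_{m+1}/k_m\asymp a_{m+1}$, condition \eqref{cond} holds almost everywhere in the first case and fails almost everywhere in the second.
\end{proof}

For almost every $\alpha$, the bound $\Delta(r)=O(\sqrt{r\log r}\,(\log\log r)^{b})$ is thus true for $b>1/2$ and false for $b=1/2$.

\subsection{The constant at the scale $\sqrt{r\log r}$}

\begin{proposition}\label{sharp}
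Let $(\alpha,\nu)$ be of finite type and let $A$ be $A_1$ or $A_2$. For each choice of sign,
\[
\limsup_{r\to\infty}\frac{\pm\Delta(r)}{\sqrt{r\log r}}\ge\sqrt{2\tau-1}\ge1 .
\]
If $a_{m+1}=o(\log k_m)$, the upper limit equals $\sqrt{2\tau-1}$.
\end{proposition}
\begin{proof}
If \eqref{cond} fails for $\omega=\log$, the upper limit is infinite by Proposition \ref{main}. Suppose that it holds. By Lemma \ref{transfer}, $\di{k\theta}\ge k^{-1-o(1)}$ as $k\to\infty$. So the points $y_j$ with $|j-x|\le\sqrt r\log r$ are $h$-separated, where $h=r^{-1/2-o(1)}$. Let $j_*$ be an index in this range minimizing $\di{y_j}$. The other indices in the range have $\di{y_j}\ge h/2$, and over them $\sum1/\di{y_j}\le Ch^{-1}\log(1/h)$. With \eqref{tail}, we obtain
\begin{equation}\label{one}
F_r(t)=\frac{W(j_*)}{\sin\pi y_{j_*}}\,e(j_*t)+O(r^{1/2+o(1)}).
\end{equation}

Let $0<b<\sqrt{2\tau-1}$. Take $j\to\infty$ along a sequence with $\di{y_j}=j^{-\tau+o(1)}$, and put $r=\kappa j\mp b\sqrt{\kappa j\log j}$. Since $\tau\ge1$, we have $\di{y_j}<h/2$, so $j=j_*$. By Lemma \ref{weights}, the main term in \eqref{one} has modulus $r^{\tau-b^2/2+o(1)}$, and $\tau-b^2/2>1/2$. Rouch\'e's theorem gives $N(r)=j$. Hence $\Delta(r)=\kappa j-r\sim\pm b\sqrt{r\log r}$, which proves the lower bound.

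Now suppose that $a_{m+1}=o(\log k_m)$, so that \eqref{cond} holds with $o$ for $\omega=\log$. Put $b=\sqrt{2\tau-1}$ and $\rho=\sqrt{(\log r)/r}$. By \eqref{one}, $|F_r|\le r^{\tau+o(1)}$, and hence
\begin{equation}\label{top}
\bar E(s)\le(b^2/2+o(1))\,s .
\end{equation}
By Corollary \ref{mesh}, there is $\varepsilon=o(\rho)$ such that every point with $|\re\zeta-\log r|\le1$ is within $\varepsilon$ of a point where $E\ge-C$. Apply Lemma \ref{avg} with radius $\rho'=\sqrt{\varepsilon\rho}$ on the lines $\re\zeta=\log r\pm\rho'$. It gives $s_\pm$ with
\[
0\le\pm(s_\pm-\log r)\le2\rho'=o(\rho),\qquad\bar E(s_\pm)\ge-o(\log r).
\]
Since $N$ is nondecreasing, $\pm\Delta(e^s)\ge\pm\Delta(r)-|e^s-r|$ whenever $\pm(s-\log r)\ge0$. Integrating \eqref{jensen} between $s_\pm$ and $s_\pm\pm b\rho$, we find
\[
\bar E(s_\pm\pm b\rho)-\bar E(s_\pm)\ge\pm b\rho\,\Delta(r)-(b^2/2+o(1))\log r .
\]
By \eqref{top}, the left side is at most $(b^2/2+o(1))\log r$. Therefore $\pm\Delta(r)\le(b+o(1))\sqrt{r\log r}$.
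\end{proof}

If $\nu$ is rational and $\alpha$ is a quadratic irrational, then $\tau=1$ by Lemma \ref{type}, and the constant is $1$ in every dimension. For instance, take Linnik's original density, $n=\nu=1$, with $\alpha=\sqrt2$. Then $A_2(z^2)$ is a multiple of
\[
\sum_{j=0}^\infty\frac{(-1)^jz^{2j}}{(2j)!\,\sin\big(\pi(2j+1)/\sqrt2\big)} .
\]
The number of its zeros in $|z|\le r$ differs from $r$ by at most $(1+o(1))\sqrt{r\log r}$, and this deviation is asymptotically attained with both signs.

\begin{corollary}
If $(\alpha,\nu)$ is of finite type, then for both $A_1$ and $A_2$
\[
\limsup_{r\to\infty}\frac{\log D(r)}{\log r}=\limsup_{r\to\infty}\frac{\log^+|\Delta(r)|}{\log r}=1-\frac1{\mu(\alpha)} .
\]
In particular, the common value is $1$ exactly when $\alpha$ is a Liouville number.
\end{corollary}
\begin{proof}
Both upper limits lie in $[\frac12,1]$, by Proposition \ref{sharp} and Corollary \ref{equi}. For $\frac12<b<1$ and $\omega(r)=r^{2b-1}$, condition \eqref{cond} reads $k_{m+1}=O(k_m^{b/(1-b)})$. It holds if $b>1-1/\mu(\alpha)$ and fails if $b<1-1/\mu(\alpha)$. Now apply Proposition \ref{main}.
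\end{proof}

The proofs of Propositions \ref{main} and \ref{sharp} use only \eqref{stir}, with $0<\kappa\le2$, and the polynomial lower bound for $\di{y_j}$. Under that lower bound they apply equally to $\sum z^j/(j!\sin\pi(\theta j+\phi))$, with $\kappa=1$ and the irrational number $\theta>0$ in place of $\alpha$.

\section{Comparison of the zeros of $A_1$ and $A_2$}

The remainders for $A_1$ and $A_2$ obey the same laws. In this section we use the density itself to show that the zeros are in fact nearly the same. In the variable $\zeta$, the two terms of \eqref{rep} are the entire functions
\[
T_1(\zeta)=(e^\zeta/2)^{\alpha\nu-n}A_1(e^{\alpha\zeta}),\qquad T_2(\zeta)=A_2(e^{2\zeta}).
\]

\begin{proposition}
Let $(\alpha,\nu)$ be of finite type, let the gauge $\omega$ satisfy \eqref{cond}, and let $0<\vartheta_0<\pi/\alpha$. There is $c>0$ such that, whenever $|\im\zeta_0|\le\vartheta_0$ and $r=e^{\re\zeta_0}$ is large, $T_1$ and $T_2$ have the same number of zeros in some disc with centre $\zeta_0$ and radius at most $\exp(-cr/\omega(r))$.
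\end{proposition}
\begin{proof}
By \eqref{rep} and the Mellin--Barnes formula of \cite[Proposition 3.8]{LT}, we have for real $\zeta$ and $0<b<\min\{\nu,1/\alpha\}$
\[
T_1(\zeta)+T_2(\zeta)=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\Gamma(w)\Gamma(\nu-w)\frac{\Gamma\big(\frac{n-\alpha w}2\big)}{\Gamma\big(\frac{\alpha w}2\big)}\,e^{(\alpha w-n)(\zeta-\log2)}\,dw .
\]
The gamma factors are $O((1+|w|)^Ce^{-\pi|\im w|})$. So the identity extends to $|\im\zeta|<\pi/\alpha$. Since $\alpha b<n$, the sum $T_1+T_2$ is bounded for $\re\zeta\ge0$ in every narrower strip.

Let $\rho=C_1\sqrt{\omega(r)/r}$ with $C_1$ large, and put $f(\zeta)=T_2(\zeta)e^{-r(\zeta-\zeta_0)}$. With $E$ formed from $A_2$,
\[
\log|f(\zeta)|=r+E(\zeta+i\pi/2)+O(\omega(r)),\qquad|\zeta-\zeta_0|\le12\rho .
\]
Hence $\log|f|\le r+C\omega(r)$ on this disc. By Corollary \ref{mesh}, $\log|f(\zeta')|\ge r-C\omega(r)$ for some $\zeta'$ with $|\zeta'-\zeta_0|\le\rho$.

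We use the following minimum modulus theorem \cite[Chapter I, Theorem 11]{Le}. If $u$ is holomorphic in $|z|\le2eR$, $u(0)=1$, $|u|\le e^K$ and $0<h\le3e/2$, then $\log|u|\ge-(2+\log(3e/2h))K$ in $|z|\le R$, outside discs whose radii add up to at most $4hR$. Apply it to $u(z)=f(\zeta'+z)/f(\zeta')$ with $R=2\rho$, $K=C\omega(r)$ and $h=\exp(-cr/\omega(r))$. For small $c$ it gives $\log|f|\ge3r/4$ in $|\zeta-\zeta_0|\le\rho$, outside discs whose radii add up to at most $8h\rho$. Some circle with centre $\zeta_0$ and radius less than $17h\rho\le\min\{h,\rho\}$ avoids these discs. On it $|T_2|\ge e^{r/2}>|T_1+T_2|$, and Rouch\'e's theorem completes the proof.
\end{proof}

Taking $\zeta_0$ to be a large zero of either function in the strip, we find a zero of the other within $\exp(-cr/\omega(r))$ of it. When the partial quotients of $\alpha$ are bounded, this distance is at most $\exp(-cr/\log r)$. Since $\pi/\alpha>\pi/2$, the strip can be chosen to contain a full period of $T_2$, so every large zero of $A_2$ is matched in this way with a zero of $A_1$.

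\begin{thebibliography}{99}
\bibitem{BBS1} J. Benatar, A. Borichev and M. Sodin, \emph{The ``pits effect'' for entire functions of exponential type and the Wiener spectrum}, arXiv:1908.09161.
\bibitem{BBS2} J. Benatar, A. Borichev and M. Sodin, \emph{Zero distribution of power series and binary correlation of coefficients}, arXiv:2104.04812.
\bibitem{Bi} P. Billingsley, \emph{Ergodic theory and information}, Wiley, 1965.
\bibitem{BNS} A. Borichev, A. Nishry and M. Sodin, \emph{Entire functions of exponential type represented by pseudo-random and random Taylor series}, arXiv:1409.2736.
\bibitem{Er} M. B. Erdo\u{g}an, \emph{Analytic and asymptotic properties of non-symmetric Linnik's probability densities}, J. Fourier Anal. Appl. \textbf{5} (1999), 523--544.
\bibitem{ErOs} M. B. Erdo\u{g}an and I. V. Ostrovskii, \emph{Analytic and asymptotic properties of generalized Linnik probability densities}, J. Math. Anal. Appl. \textbf{217} (1998), 555--578.
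\bibitem{EO} A. Eremenko and I. Ostrovskii, \emph{On the ``pits effect'' of Littlewood and Offord}, arXiv:0710.2870.
\bibitem{HL} G. H. Hardy and J. E. Littlewood, \emph{Notes on the theory of series (XXIV): a curious power-series}, Proc. Cambridge Philos. Soc. \textbf{42} (1946), 85--90.
\bibitem{Kh} A. Ya. Khinchin, \emph{Continued fractions}, University of Chicago Press, 1964.
\bibitem{KOH} S. Kotz, I. V. Ostrovskii and A. Hayfavi, \emph{Analytic and asymptotic properties of Linnik's probability densities, I, II}, J. Math. Anal. Appl. \textbf{193} (1995), 353--371, 497--521.
\bibitem{Le} B. Ya. Levin, \emph{Distribution of zeros of entire functions}, American Mathematical Society, 1980.
\bibitem{LT} S. C. Lim and L. P. Teo, \emph{Analytic and asymptotic properties of multivariate generalized Linnik's probability densities}, arXiv:0903.5344.
\bibitem{Li} Yu. V. Linnik, \emph{Linear forms and statistical criteria, I, II}, Ukrain. Mat. Zh. \textbf{5} (1953), 207--243, 247--290.
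\bibitem{Os} I. V. Ostrovskii, \emph{Analytic and asymptotic properties of multivariate Linnik's distribution}, Mat. Fiz. Anal. Geom. \textbf{2} (1995), 436--455.
\bibitem{Sj} J. Sj\"ostrand, \emph{Counting zeros of holomorphic functions of exponential growth}, arXiv:0910.0346.
\end{thebibliography}

\end{document}
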